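# Adapting Correlated Noise for DP-SGD to Unknown Model Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training with correlated noise (DP-MF) depends on a mixing matrix that is fixed before training starts. NoiseCurve (Gu et al., 2025) selects this matrix using an upper bound on the Hessian, estimated from public data. We determine how much such a bound can help. For gradient descent on convex losses, we find, up to absolute constants, the smallest worst-case excess loss that any Gaussian noise correlation achieves under a given Hessian bound. We then give one explicit $b$-banded mixing matrix that uses no curvature information and is within a factor $O(\log\log b)$ of this optimum for all Hessian bounds at once. No curvature-free mechanism has a smaller factor, up to constants. In contrast, DP-BandMF and NoiseCurve can both miss the optimum by a factor polynomial in the number of iterations, even when NoiseCurve is given a valid bound.

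## 1 Introduction

DP-SGD (Abadi et al., 2016) protects training data by adding independent Gaussian noise to clipped gradients. DP-MF methods correlate the noise over time through a mixing matrix $C$. The standard choice, DP-BandMF (Choquette-Choo et al., 2023b), takes the $b$-banded $C$ that minimizes the error in prefix sums of gradients.

Gu et al. (2025) pointed out that the effect of the noise also depends on the curvature of the loss. Their method, NoiseCurve, estimates a Hessian upper bound $H$ and chooses $C$ to minimize the final loss on the quadratic with Hessian $H$. It improves accuracy, but it needs public data and an eigenvalue computation that is too expensive for very large models. Two questions remain. What is the best that correlated noise can do when $H$ is only an upper bound and the loss is not quadratic? And how much of that requires knowing $H$?

We answer both questions for convex losses. Let $T=kb$ be the number of iterations, $\eta$ the learning rate and $\sigma$ the noise scale. Our contributions are:

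1. **We find the optimal excess loss under a Hessian bound.** An eigenvalue $\mu$ contributes order $\eta^2\sigma^2\mu\,(\log^2 2n+n/b)$, where $n=\min\{T,1/(\eta\mu)\}$. The lower bound covers mechanisms that are not banded and that use the eigenvectors of $H$. It applies to the last iterate and to averaged models (Theorem 4.2).

2. **We show that knowing $H$ is worth exactly a factor $\Theta(\log\log b)$.** One closed-form matrix comes this close to the optimum for all $H$, and every curvature-free method loses this much on some $H$ (Theorem 4.3).

3. **We show that existing objectives lose polynomial factors** (Theorem 5.1 and Table 1). Even for NoiseCurve's own quadratic objective, curvature is worth only $(\frac1\pi\ln\ln b+O(1))^2$ (Theorem 5.2).

| Mixing matrix | Needs $H$ | Worst-case ratio to the optimum |
|---|---|---|
| DP-BandMF | no | $\Omega(\min\{b,\sqrt k/\log b\})$ |
| NoiseCurve | yes | $\Omega(\min\{b,k\})$ |
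| Any curvature-free choice | no | $\Omega(\log\log b)$ |
| Harmonic matrix (Section 4.3) | no | $O(\log\log b)$ |

*Table 1. Excess loss on convex losses, relative to the best mechanism that knows $H$.*

## 2 Related Work

**Correlated Noise and DP-MF.** The framework is due to Kairouz et al. (2021), Denisov et al. (2022) and Choquette-Choo et al. (2023a,b). Most analyses, including recent ones (Kalinin et al., 2026), measure the error of a fixed linear workload. Gupta and Viswanadha (2026) extend NoiseCurve's quadratic formula to momentum.

**Convergence with Correlated Noise.** Koloskova et al. (2023) prove upper bounds for any $C$ in terms of a scalar smoothness constant. Their convex bound hides logarithmic factors, and the mechanism they derive has a parameter that depends on the smoothness. Choquette-Choo et al. (2024) study Toeplitz mechanisms in the stationary limit. They find the optimal $\log^2$ rate for one-dimensional mean estimation. For linear regression, their upper and lower bounds differ by $\log^2(1/\eta\mu_{\min})$, and their mechanism is tuned to $\mu_{\min}$. Bounds in terms of $\operatorname{Tr}H$ are also known for independent noise (Ma et al., 2022).

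Gu et al. (2025) prove a non-convex bound using $\|\nabla\mathcal L(x)-\nabla\mathcal L(y)\|\le\|H(x-y)\|$. This does not follow from a Hessian upper bound: the all-ones $2\times2$ Hessian is bounded by $\operatorname{diag}(5,5/4)$ and violates it. We do not assume it.

**Adapting to an Unknown Time Scale.** Our matrix is a weighted version of tree aggregation (Dwork et al., 2010; Chan et al., 2011). Bolot et al. (2013) used level-dependent budgets to release window sums of all lengths. Jacobsen and Fawaz (2025) used logarithmic perturbations to count unbounded streams with variance $O(\log^2t\,(\log\log t)^{1+2\alpha})$. These are upper bounds for counting. To our knowledge, neither the optimal loss under a Hessian bound nor the cost of not knowing the bound had been determined.

**Techniques.** Our upper bound uses virtual iterates (Mania et al., 2017) and a multiscale form of the decomposition of Gordin (1969). Its comparison of a trajectory with its own time shifts is related to the multipliers of Zames and Falb (1968). Our lower bound uses the Hilbert kernel, as in the study of triangular truncation (Kwapień and Pełczyński, 1970). Orvieto et al. (2022) showed that anticorrelated noise causes drift on non-quadratic losses, an effect that our hard instances exploit.

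## 3 Motivation

This section is informal. On a quadratic with curvature $\mu=1/(\eta n)$, the noise in the $t$-th iterate is
$$-\eta\sum_{s<t}(1-1/n)^{t-1-s}\,\tilde z_s .$$
This is roughly a sum over the last $n$ steps. Each eigenvalue therefore asks for accurate window sums of its own length.

NoiseCurve scores only the windows that end at time $T$. That suffices for a quadratic, but not for a general convex loss. Consider a valley that widens as a second coordinate increases. Noise across the valley pushes that coordinate the same way whatever the sign of the noise. If the coordinate has curvature about $1/(\eta T)$, the push persists for the whole run. Windows at all times then contribute a bias to the returned model.

Serving all window lengths is nevertheless cheap. A binary tree that divides its budget evenly over $l$ levels answers windows of length $2^l$ with variance $O(l^2)$. The same tree is within a constant of optimal for windows of length $2^{l/2}$. The lengths up to $b$ thus fall into only $\log\log b$ classes. Giving each class an equal share means giving level $l$ a weight proportional to $1/l$.

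The remaining difficulty is that such a tree leaves noise at time scales much longer than $n$. Lemma A.1 shows that a convex loss absorbs this noise without any logarithmic penalty.

## 4 A Curvature-Free Mixing Matrix

### 4.1 Setting

We use the model of Gu et al. (2025), with exact gradients, no active clipping and a constant learning rate:
$$\tilde w_0=0,\qquad \tilde w_{t+1}=\tilde w_t-\eta\big(\nabla\mathcal L(\tilde w_t)+\tilde z_t\big),\qquad 0\le t<T .$$
Throughout, $T=kb\ge8$ for integers $k,b$, the dimension is $p\ge2$, and $\sigma>0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants. Proofs are in Appendix A.

**Losses.** Let $0\preceq H\preceq I/\eta$ have eigenvalues $\mu_1\ge\dots\ge\mu_p$ and orthonormal eigenvectors $e_i$. Write $\|u\|_H^2=u^\top Hu$. The class $\mathcal F(H,R)$ consists of the differentiable convex losses that have a minimizer $w^*$ with $\|w^*\|\le R$ and satisfy
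$$\mathcal L(y)\le\mathcal L(x)+\langle\nabla\mathcal L(x),y-x\rangle+\tfrac12\|y-x\|_H^2 .$$
For twice differentiable losses, this inequality says $\nabla^2\mathcal L\preceq H$. We call $H$ *regular* if $\eta\mu_2T\ge1$, so that training is long enough to make progress in at least two directions. Only our lower bounds need regularity.

**Methods.** In DP-BandMF and NoiseCurve, the stacked noise has covariance $\sigma^2(X\otimes I)^{-1}$. Here $X=C^\top C$ is *feasible*, meaning that
$$X\succ0,\qquad \operatorname{diag}(X)=\mathbf 1,\qquad X_{st}=0\ \text{ for }|s-t|\ge b .$$
We compare against a larger class.

**Definition 4.1.** A *method* $(P,\alpha)$ has two parts.

- The stacked noise is $\mathcal N(0,\sigma^2P^{-1})$, where $P\succ0$ is a $Tp\times Tp$ matrix. We require $g^\top Pg\le k$ whenever $g=(g_t)$ has $\|g_t\|\le1$ and is supported on one residue class of times modulo $b$.
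- The output is $\bar w=\sum_{t=0}^T\alpha_t\tilde w_t$, where $\alpha$ is a probability vector with $\sum_{t\ge T/2}\alpha_t\ge1/4$.

The first condition says that the sensitivity over $k$ epochs of $b$ steps is at most $\sqrt k$, as it is for every feasible $X$. The second allows the last iterate, the uniform average and tail averages. Define
$$\operatorname{Risk}(P,\alpha;H,R)=\sup_{\mathcal L\in\mathcal F(H,R)}\big(\mathbb E\,\mathcal L(\bar w)-\min\mathcal L\big),\qquad \operatorname{Risk}^*(H,R)=\inf_{P,\alpha}\operatorname{Risk}(P,\alpha;H,R).$$
The method in the infimum may depend on all of $H$.

### 4.2 Convergence Analysis with Known Curvature

Set $n_i=\min\{T,1/(\eta\mu_i)\}$ and $m_i=1+\log_2n_i$, and let
$$S_1(H)=\sum_i\mu_im_i^2,\qquad S_2(H)=\frac1b\sum_i\mu_in_i .$$

**Theorem 4.2 (Optimal excess loss).** *For every regular $H$ and every $R\ge0$,*
$$\operatorname{Risk}^*(H,R)\asymp\frac{R^2}{\eta T}+\eta^2\sigma^2\big(S_1(H)+S_2(H)\big).$$

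The term $S_1$ is the trace of $H$ with a separate logarithmic weight on each eigenvalue. The term $S_2=\frac1{\eta b}\sum_i\min\{1,\eta\mu_iT\}$ is the cost of repeated participation. Neither depends explicitly on $p$.

### 4.3 Selecting the Mixing Matrix without Curvature

Let $h=\lfloor\log_2b\rfloor$. For positive weights $\kappa_0,\dots,\kappa_h$, define
$$X(\kappa)_{st}=\sum_{l=0}^h\kappa_l\,\mathbf 1\big[\lfloor s/2^l\rfloor=\lfloor t/2^l\rfloor\big].$$
The *harmonic matrix* $X_{\rm har}$ has weights
$$\kappa_l=\frac1{2\Lambda(l+1)}+\frac12\mathbf 1[l=h],\qquad \Lambda=1+\frac12+\dots+\frac1{h+1}.$$
It is feasible and depends only on $T$ and $b$. For $b\ge2$ we have $\Lambda=\ln\ln b+O(1)$. The *harmonic method* uses $X_{\rm har}$ and returns the average of $\tilde w_0,\dots,\tilde w_{T-1}$.

**Theorem 4.3 (The value of curvature).**

*(a) For every $0\preceq H\preceq I/\eta$ and every $R\ge0$, the harmonic method has*
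$$\operatorname{Risk}\le\frac{3R^2}{\eta T}+O\Big(\eta^2\sigma^2\big(\Lambda S_1(H)+S_2(H)\big)\Big).$$

*(b) For every method there is a regular $H$ such that, for every $R\ge0$,*
$$\operatorname{Risk}\gtrsim\Lambda\,\eta^2\sigma^2\big(S_1(H)+S_2(H)\big).$$

*Consequently,*
$$\inf_{P,\alpha}\ \sup_{H\text{ regular},\,R\ge0}\ \frac{\operatorname{Risk}(P,\alpha;H,R)}{\operatorname{Risk}^*(H,R)}\asymp\Lambda .$$

The harmonic method never sees $H$. Part (a) therefore holds with the best valid Hessian bound for the loss at hand, including bounds that nobody has computed. Whenever $S_2\ge\Lambda S_1$, the method is optimal up to an absolute constant.

### 4.4 Integration with DP-MF

Choquette-Choo et al. (2023b) prove that every feasible $X$ equals $C^\top C$ for a $b$-banded lower triangular $C$. They show that the resulting mechanism has sensitivity at most $\sqrt k$ when participations are at least $b$ steps apart. Under their cyclic sampling scheme, it has the privacy guarantee of $k$ subsampled Gaussian queries.

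So $X_{\rm har}$ can replace the matrix of DP-BandMF or NoiseCurve with the same $\sigma$, sampler and accountant. It is block diagonal, and computing $C$ takes at most two Cholesky factorizations of size at most $b$.

## 5 Comparison with Existing Objectives

DP-BandMF minimizes $\sum_{t=1}^T\mathbf 1_{[0,t)}^\top X^{-1}\mathbf 1_{[0,t)}$ over feasible $X$. NoiseCurve minimizes
$$J_H(X)=\sum_i\mu_i\,v_i^\top X^{-1}v_i,\qquad (v_i)_s=(1-\eta\mu_i)^{T-1-s}.$$

### 5.1 Results for Convex Losses

**Theorem 5.1.** *Let $p=2$, $H=\operatorname{diag}(1,1/T)/\eta$ and $R=0$. Then $\operatorname{Risk}^*\asymp\eta\sigma^2$, and the harmonic method has risk $O(\Lambda\eta\sigma^2)$. For every output rule $\alpha$ allowed by Definition 4.1:*

*(a) the DP-BandMF matrix has risk $\gtrsim\min\{b,\sqrt k/(h+1)\}\,\eta\sigma^2$;*

*(b) every feasible $X$ with $J_H(X)\le\inf J_H+\mu_2$, and hence every NoiseCurve minimizer, has risk $\gtrsim\min\{b,k\}\,\eta\sigma^2$.*

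For $b=k=\sqrt T$, NoiseCurve loses a factor $\Omega(\sqrt T)$ and DP-BandMF loses $\Omega(T^{1/4}/\log T)$. The harmonic method loses $O(\log\log T)$.

### 5.2 Results for Quadratic Losses

Suppose instead that the loss is exactly the quadratic with Hessian $H$, so that $J_H$ is the right objective for the last iterate. Curvature still helps only slightly.

**Theorem 5.2.** *As $b\to\infty$, uniformly in $k$,*
$$\inf_X\ \sup_{H}\ \frac{J_H(X)}{\inf_{X'}J_H(X')}=\Big(\frac{\ln\ln b}{\pi}+O(1)\Big)^2,$$
*where $X,X'$ range over feasible matrices and $H$ over nonzero matrices with $0\preceq H\preceq I/\eta$.*

The matrix that attains this bound is built in the proof and differs from $X_{\rm har}$.

## 6 Discussion and Limitations

Curvature determines the optimal excess loss, but the mixing matrix need not know it. On convex losses, neither public data nor eigenvalue estimation can improve the worst-case guarantee of the harmonic matrix by more than $O(\log\log b)$. Three limitations remain.

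1. The results assume convexity, a constant learning rate, no momentum and no active clipping. The lower bounds concern the methods of Definition 4.1 at fixed $\eta$, $b$ and $\sigma$. They do not cover other private algorithms, such as preconditioned ones.

2. The upper bounds for convex losses are for the averaged model. The lower bounds show that the last iterate cannot do better, but we do not show that it does as well.

3. The absolute constants are not optimized, and we report no experiments. At the band sizes used by Gu et al. (2025), which are at most 20, constant factors matter. Our theorems do not contradict the gains that they observed.

## A Proofs

### A.1 Gradient Descent with Noise at Many Time Scales

For a random sequence $d=(d_t)_{0\le t<T}$, write $\|d\|_{\rm av}^2=\frac1T\sum_t\mathbb E\|d_t\|^2$.

**Lemma A.1.** *Let $\mathcal L\in\mathcal F(H,R)$ with $H\preceq I/\eta$. Suppose that square-integrable sequences satisfy $y_0=0$, $x_t=y_t+u_t$ and*
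$$y_{t+1}=y_t-\eta\nabla\mathcal L(x_t)-d_t,\qquad d_t=\sum_jd_t^j,$$
*where the sum is finite. Suppose that each $d^j$ has a block length $N_j$ dividing $T$ and is centered, in the sense that*
$$\mathbb E\Big\langle\sum_{t=s}^{s+N_j-1}d^j_t,\ y_r-w^*\Big\rangle=0\qquad\text{whenever }N_j\mid s\text{ and }0\le r\le s<T .$$
*Put $U=\frac1T\sum_{t<T}\mathbb E\|u_t\|_H^2$ and $D=\sum_j\sqrt{N_j/\eta}\,\|d^j\|_{\rm av}$. Then*
$$\frac1T\sum_{t<T}\mathbb E[\mathcal L(x_t)-\mathcal L(w^*)]\le\frac{3R^2}{\eta T}+7U+400D^2 .$$

*Proof.* Let $g_t=\nabla\mathcal L(x_t)$ and $\phi_t=\langle g_t,x_t-w^*\rangle$. By convexity, $\phi_t\ge\mathcal L(x_t)-\mathcal L(w^*)\ge0$. It suffices to bound $\Phi=\frac1T\sum_{t<T}\mathbb E\phi_t$. Write $Q=R^2/(\eta T)$.

**One-step inequalities.** For any vector $u$,
$$\mathcal L(w^*)\le\mathcal L(x_t-u)\le\mathcal L(x_t)-\langle g_t,u\rangle+\tfrac12\|u\|_H^2,$$
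$$\mathcal L(x_t)+\langle g_t,w^*+u-x_t\rangle\le\mathcal L(w^*+u)\le\mathcal L(w^*)+\tfrac12\|u\|_H^2 .$$
Adding these gives $2\langle g_t,u\rangle\le\phi_t+\|u\|_H^2$. Substituting $\pm2u$ and $\eta g_t$ for $u$ yields
$$|\langle g_t,u\rangle|\le\tfrac14\phi_t+\|u\|_H^2,\qquad \eta\|g_t\|^2\le\phi_t. \tag{1}$$
Also, for any point $q$,
$$\|y_{t+1}-q\|^2\le\|y_t-\eta g_t-q\|^2-2\langle d_t,y_{t+1}-q\rangle. \tag{2}$$

**Displacements.** For $t<0$, set $x_t=y_t=w^*$, $u_t=0$ and $\phi_t=0$. For $t>T$, set $y_t=y_T$. Define
$$\Delta(n)^2=\frac1T\sum_{t\in\mathbb Z}\mathbb E\|y_t-y_{t-n}\|^2,\qquad K^2=\sup_{n\ge1}\frac{\Delta(n)^2}{\eta n}.$$
The sum has at most $T+n$ nonzero terms, and they are bounded uniformly in $n$. Hence $K<\infty$.

For $n\ge0$, let $\Gamma^j(n)=\frac1T\sum_{t=0}^{T-1}\mathbb E\langle d^j_t,\,y_{t+1-n}-w^*\rangle$. Fix $j$ and write $N=N_j$.

Suppose first that $n\ge N$. Put $a_t=y_{t+1-n}-w^*$, and let $\bar a_B$ be its mean over a block $B=[s,s+N)$ with $N\mid s$. Every $t\in B$ has $t+1-n\le s$. By centering, we may therefore replace $a_t$ by $a_t-\bar a_B$ in $\Gamma^j(n)$. Moreover,
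$$\frac1T\sum_B\sum_{t\in B}\mathbb E\|a_t-\bar a_B\|^2=\frac1{TN}\sum_B\sum_{\substack{t,t'\in B\\ t'<t}}\mathbb E\|a_t-a_{t'}\|^2\le\frac1N\sum_{r=1}^{N-1}\Delta(r)^2\le K^2\eta N .$$
Cauchy–Schwarz gives $|\Gamma^j(n)|\le K\sqrt{\eta N}\,\|d^j\|_{\rm av}$.

If $n<N$, then $|\Gamma^j(n)-\Gamma^j(N)|\le\Delta(N-n)\|d^j\|_{\rm av}\le K\sqrt{\eta N}\,\|d^j\|_{\rm av}$. So $\Gamma=\sum_j\Gamma^j$ satisfies
$$|\Gamma(n)|\le2\eta KD\qquad\text{for all }n\ge0. \tag{3}$$

**Comparing with the minimizer.** By (1) and (2),
$$\|y_{t+1}-w^*\|^2\le\|y_t-w^*\|^2-\tfrac\eta2\phi_t+2\eta\|u_t\|_H^2-2\langle d_t,y_{t+1}-w^*\rangle .$$
Summing over $t$ and applying (3) with $n=0$ gives
$$\Phi\le2Q+4U+8KD. \tag{4}$$

**Comparing with an earlier iterate.** Let $0\le t<T$ and $s\le t$. Convexity gives $\langle g_t,x_s-x_t\rangle\le\mathcal L(x_s)-\mathcal L(x_t)\le\phi_s$. Since $y_s-y_t=x_s-x_t+u_t-u_s$, inequalities (1) and (2) give
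$$\|y_{t+1}-y_s\|^2-\|y_t-y_s\|^2\le2\eta\big(\phi_t+\phi_s+\|u_t\|_H^2+\|u_s\|_H^2\big)-2\langle d_t,y_{t+1}-y_s\rangle .$$
Take $s=t+1-n$ with $n\ge1$. The expected left side, summed over all $t\in\mathbb Z$, equals $T(\Delta(n)^2-\Delta(n-1)^2)$. The index $t=-1$ contributes at most $R^2$, and the other indices outside $[0,T)$ contribute zero. Thus
$$\Delta(n)^2-\Delta(n-1)^2\le\eta Q+4\eta(\Phi+U)+2|\Gamma(0)-\Gamma(n)| .$$
Summing over $n$ and using (3) gives $K^2\le Q+4\Phi+4U+8KD$.

Inserting (4), we get $K^2\le9Q+20U+40KD$, and so $K^2\le18Q+40U+1600D^2$. Finally, use $8KD\le K^2/18+288D^2$ in (4). ∎

### A.2 Upper Bounds

If $X=\sum_B\kappa_B\mathbf 1_B\mathbf 1_B^\top\succ0$ and $v=\sum_Ba_B\mathbf 1_B$, then Cauchy–Schwarz gives
$$v^\top X^{-1}v=\sup_{u\ne0}\frac{(u^\top v)^2}{u^\top Xu}\le\sum_B\frac{a_B^2}{\kappa_B}. \tag{5}$$

**Lemma A.2.** *Let $P=\sum_iX(\kappa^{(i)})\otimes e_ie_i^\top$. Suppose that, for all $i$ and $l$,*
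$$\kappa_h^{(i)}\ge\frac12,\qquad \frac1{\kappa_l^{(i)}}\le A\,\frac{(l+m_i)^2}{m_i}.$$
*Then the average of $\tilde w_0,\dots,\tilde w_{T-1}$ has risk at most $3R^2/(\eta T)+O(\eta^2\sigma^2(AS_1+S_2))$.*

*Proof.* Work in the basis $(e_i)$. Extend the run with zero noise to length $T'=2^h\lceil T/2^h\rceil<2T$. Let $\zeta_t=\eta\tilde z_t$. Let $\Pi_l$ average a sequence over each level-$l$ block $[r2^l,(r+1)2^l)$. Let $J=\{i:\eta\mu_iT\ge1\}$.

**Decomposing the noise.** For $i\in J$, put $l_i=\min\{h,\lceil2\log_2n_i\rceil\}$ and define
$$u_{t,i}=-\sum_{s<t}(\zeta-\Pi_{l_i}\zeta)_{s,i},\qquad d^l_{t,i}=\mathbf 1[l\ge l_i]\,(\Pi_l\zeta-\Pi_{l+1}\zeta)_{t,i}\ \ (l<h),\qquad d^h_{t,i}=(\Pi_h\zeta)_{t,i}.$$
For $i\notin J$, put $u_{t,i}=-\sum_{s<t}\zeta_{s,i}$ and $d^l_{t,i}=0$. Then $x_t=\tilde w_t$ and $y_t=x_t-u_t$ obey the recursion of Lemma A.1.

For $l<h$, the sequence $d^l$ sums to zero on each level-$(l+1)$ block, so it is centered with $N_l=2^{l+1}$. The noise in different level-$h$ blocks is independent. If such a block starts at $s$, then $y_0,\dots,y_s$ depend only on earlier blocks. So $d^h$ is centered with $N_h=2^h$.

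**Bounding $U$.** For $i\in J$, the variable $u_{t,i}$ combines at most one block sum from each level $l\le l_i$, with coefficients in $[-1,1]$. Since $l_i+1\le2m_i$, (5) gives $\mathbb Eu_{t,i}^2\le18Am_i^2\eta^2\sigma^2$.

For $i\notin J$, we have $n_i=T$ and $h\le m_i$. The interval $[0,t)$ consists of at most $4T/b$ blocks of level $h$ and at most one block of each lower level. So $\mathbb Eu_{t,i}^2\le\eta^2\sigma^2(8n_i/b+4Am_i^2)$. Together these give $U\lesssim\eta^2\sigma^2(AS_1+S_2)$.

**Bounding $D$.** Let $l<h$. The projection $\Pi_l-\Pi_{l+1}$ is dominated by $\Pi_l$, so (5) gives
$$\|d^l\|_{\rm av}^2\le\eta^2\sigma^24^{-l}\sum_{i\in J,\ l_i\le l}A\,\frac{(l+m_i)^2}{m_i}.$$
Each index in this sum has $n_i\le2^{l/2}$, and hence $1=\eta\mu_in_i\le\eta\mu_i2^{l/2}$. Also $(l+m_i)^2/m_i\le(l+1)^2m_i^2$. Therefore
$$\frac{N_l}\eta\|d^l\|_{\rm av}^2\le2(l+1)^22^{-l/2}\,A\eta^2\sigma^2S_1 .$$
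The square roots of these bounds are summable in $l$. At the top level,
$$\frac{N_h}\eta\|d^h\|_{\rm av}^2\le\frac{2\eta\sigma^2|J|}{2^h}\le4\eta^2\sigma^2S_2 .$$
So $D^2\lesssim\eta^2\sigma^2(AS_1+S_2)$.

Apply Lemma A.1 with horizon $T'$, drop the nonnegative terms with $t\ge T$, and use Jensen's inequality. ∎

**Proof of Theorem 4.3(a).** We have $X_{\rm har}\otimes I=\sum_iX_{\rm har}\otimes e_ie_i^\top$ in every orthonormal basis. Also $l+1\le(l+m_i)^2/m_i$. So Lemma A.2 applies with $A=2\Lambda$. ∎

**Proof of the upper bound in Theorem 4.2.** Take
$$\kappa_l^{(i)}=\frac{m_i}{4(l+m_i)^2}+\frac12\mathbf 1[l=h].$$
For each $i$, these weights sum to at most $\frac14(1+1/m_i)+\frac12\le1$. Each $X(\kappa^{(i)})$ is thus $b$-banded with diagonal at most one, so $P$ satisfies Definition 4.1. Lemma A.2 applies with $A=4$. ∎

### A.3 Turning Noise into Bias

Fix a method. For a unit vector $e$ and a real $n\in[1,T]$, define
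$$Z_t(e,n)=\sum_{s<t}(1-1/n)^{t-1-s}\langle e,\tilde z_s\rangle,\qquad \nu(e,n)=\frac1{\sigma T}\sum_{0\le t<T/2}\sqrt{\operatorname{Var}Z_t(e,n)} .$$
A *group* is a triple $(j,I,n)$, where $I$ is a set of eigenvalue indices, $j\notin I$, $\eta\mu_jT\ge1$, and $\eta\mu_i\le1/n$ for all $i\in I$.

**Lemma A.3.** *For any collection of groups with disjoint index sets $I\cup\{j\}$, and any $R\ge0$,*
$$\operatorname{Risk}(P,\alpha;H,R)\gtrsim\eta^2\sigma^2\sum_{(j,I,n)}\sum_{i\in I}\mu_i\,\nu(e_i,n)^2 .$$

*Proof.* We construct one loss for each group and add them. The losses depend on orthogonal coordinates, so it is enough to treat one group.

Put $s=\langle e_j,w\rangle/\sqrt{\eta T}$ and $a=(\sqrt{\mu_i}\langle e_i,w\rangle)_{i\in I}$. With $\mathcal K=\{(s,a):\|a\|\le s\}$, define
$$\mathcal L(w)=\tfrac14\operatorname{dist}\big((s,a),\mathcal K\big)^2+\tfrac14s^2 .$$
As a function of $(s,a)$, this is convex with a 1-Lipschitz gradient. Its minimum is $\mathcal L(0)=0$. Since $1/(\eta T)\le\mu_j$, it belongs to $\mathcal F(H,0)$.

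Write $(s,a)-\operatorname{Proj}_{\mathcal K}(s,a)=(-q,r)$. This vector lies in the polar cone $-\mathcal K$, so $\|r\|\le q$. Since $(s+q,a-r)\in\mathcal K$, we also have $\|a\|\le s+2q$. The gradient in $(s,a)$ is $\frac12(s-q,r)$. The updates are therefore
$$s_{t+1}=\Big(1-\frac1{2T}\Big)s_t+\frac{q_t}{2T}-\sqrt{\frac\eta T}\,\langle e_j,\tilde z_t\rangle,\qquad a_{t+1,i}=a_{t,i}-\frac{\eta\mu_i}2r_{t,i}-\eta\sqrt{\mu_i}\,\langle e_i,\tilde z_t\rangle .$$

Let $Q=\frac1T\sum_{t<T/2}\mathbb Eq_t$. Take expectations in the first update and use $(1-\frac1{2T})^T\ge\frac12$. This gives
$$0\le\mathbb Es_t\le Q/2\quad(t<T/2),\qquad \mathbb Es_t\ge Q/4\quad(T/2\le t\le T).$$
The $s$-coordinate of $\bar w$ thus has mean at least $Q/16$, and
$$\mathbb E\mathcal L(\bar w)\ge Q^2/1024 .$$
The inequality $\|a\|\le s+2q$ also gives $\frac1T\sum_{t<T/2}\mathbb E\|a_t\|\le3Q$.

It remains to bound $Q$ from below. Let $\xi_t=-\eta\,(\sqrt{\mu_i}Z_t(e_i,n))_{i\in I}$. The noise cancels in $\xi_t-a_t$, and $\eta\mu_i\le1/n$, so
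$$\|\xi_{t+1}-a_{t+1}\|\le\Big(1-\frac1n\Big)\|\xi_t-a_t\|+\frac1n\big(\|a_t\|+q_t\big).$$
Since $\xi_0=a_0=0$, summing gives $\sum_{t<T/2}\|\xi_t-a_t\|\le\sum_{t<T/2}(\|a_t\|+q_t)$. Hence
$$7Q\ge\frac1T\sum_{t<T/2}\mathbb E\|\xi_t\|\ge\sqrt{\frac2\pi}\,\eta\sigma\Big(\sum_{i\in I}\mu_i\,\nu(e_i,n)^2\Big)^{1/2}.$$
The last step applies Jensen's inequality to the vector $(|\xi_{t,i}|)_{i\in I}$, each of whose entries is the absolute value of a centered Gaussian. ∎

### A.4 Lower Bounds

**Lemma A.4.** *Fix a method and a unit vector $e$.*

*(a) For every $n\in[1,T]$, we have $\nu(e,n)^2\gtrsim(1+\log_2n)^2+n/b$.*

*(b) If $\ln b\ge8$, there is an $n\in[2,b]$ with $\nu(e,n)^2\gtrsim\Lambda\ln^2n$.*

*Proof.* Let $X_{st}=e^\top P_{st}e$, where $P_{st}$ are the $p\times p$ blocks of $P$. By Definition 4.1, $a^\top Xa\le k$ for every $a\in[-1,1]^T$ supported on one residue class. Averaging over random signs gives $\operatorname{Tr}X\le T$. The triangle inequality gives $a^\top Xa\le b^2k$ for every $a\in[-1,1]^T$. Thus $\rho(\omega)=\frac1T\sum_{s,t}X_{st}\cos((s-t)\omega)$ satisfies
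$$0\le\rho\le2b,\qquad \frac1{2\pi}\int_{-\pi}^\pi\rho\le1. \tag{6}$$

**A test inequality.** Let $u\in\ell^1(\mathbb Z)$ be nonzero, with $u_j\ge0$ for $j\ge0$. Put $\beta(u)=\frac1{2\pi}\int_{-\pi}^\pi|\hat u|^2\rho$ and $u^{(t)}=(u_{t-1-s})_{0\le s<T}$. Parseval's identity gives
$$\sum_{t\in\mathbb Z}u^{(t)\top}Xu^{(t)}=T\beta(u).$$
Apply Cauchy–Schwarz in the inner product defined by $P$, with test vector $u^{(t)}\otimes e$. For $t\ge T/4$, this gives
$$\frac{\sqrt{\operatorname{Var}Z_t(e,n)}}\sigma\ge\frac{\sum_{0\le j<t}(1-1/n)^ju_j}{\sqrt{u^{(t)\top}Xu^{(t)}}}\ge\frac34\cdot\frac{\sum_{0\le j<n/4}u_j}{\sqrt{u^{(t)\top}Xu^{(t)}}}.$$
There are at least $T/8$ integers in $[T/4,T/2)$. Since $x^{-1/2}$ is convex, averaging over them gives
$$\nu(e,n)^2\gtrsim\frac{\big(\sum_{0\le j<n/4}u_j\big)^2}{\beta(u)}. \tag{7}$$

**Part (a).** For $u=\mathbf 1_{\{0\}}$, (6) and (7) give $\nu^2\gtrsim1$. For $u=\mathbf 1_{[0,n/4)}$, we have $\beta(u)\le2b\lceil n/4\rceil$, and so $\nu^2\gtrsim n/b$.

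Next let $f^{(n)}_j=(1-1/n)^{|j|}/j$ for $j\ne0$, and $f_0^{(n)}=0$. Then
$$\sum_{j\ge1}f_j^{(n)}=\ln n,\qquad \sum_{1\le j<n/4}f_j^{(n)}\ge\sum_{1\le j<n/4}\Big(\frac1j-\frac1n\Big)\ge\ln n-2. \tag{8}$$
For $0<\omega<\pi$, its Fourier transform is $-2\mathrm i\,\theta_n(\omega)$, where
$$\theta_n(\omega)=\int_0^{1-1/n}\frac{\sin\omega\,dx}{1-2x\cos\omega+x^2}.$$
This function is nondecreasing in $n$ and lies in $[0,\pi/2]$. Hence $\beta(f^{(n)})\le\pi^2$. By (7) and (8), $\nu^2\gtrsim\ln^2n$ whenever $\ln n\ge4$. The three bounds together prove (a).

**Part (b).** Let $G=\lfloor\log_2\ln b\rfloor\ge3$ and $n(g)=\exp(2^g)$. For $3\le g\le G$, put $u^g=f^{(n(g))}-f^{(n(g-1))}$. These filters are nonnegative on $j\ge0$. By (8),
$$\sum_{0\le j<n(g)/4}u_j^g\ge2^g-2-2^{g-1}\ge\tfrac14\ln n(g).$$
Monotonicity of $\theta_n$ gives $\sum_g|\widehat{u^g}(\omega)|\le\pi$ for every $\omega$. So $\sum_g\beta(u^g)\le\pi^2$, and some $g$ has $\beta(u^g)\le\pi^2/(G-2)$. Apply (7) with this filter and $n=n(g)\le b$. Since $G-2\gtrsim\Lambda$, this proves (b). ∎

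**Proof of the lower bound in Theorem 4.2.** Fix a method. Let $c_i=\mu_i(m_i^2+n_i/b)$ and $J=\{i:\eta\mu_iT\ge1\}$. Regularity gives $|J|\ge2$.

Sort $J$ by decreasing $c_i$ and pair consecutive indices. From each pair $(i,j)$ with $c_i\ge c_j$, form the group $(j,\{i\},n_i)$. The selected indices $i$ carry at least a third of $\sum_{i\in J}c_i$. Lemmas A.3 and A.4(a) therefore give $\operatorname{Risk}\gtrsim\eta^2\sigma^2\sum_{i\in J}c_i$. The single group $(1,J^c,T)$ likewise gives $\operatorname{Risk}\gtrsim\eta^2\sigma^2\sum_{i\notin J}c_i$.

Finally, take $\mathcal L(w)=(\langle e_1,w\rangle-R)^2/(4\eta T)$, which lies in $\mathcal F(H,R)$. For $t\le T$,
$$R-\mathbb E\langle e_1,\tilde w_t\rangle=\Big(1-\frac1{2T}\Big)^tR\ge\frac R2 .$$
So the risk is at least $R^2/(16\eta T)$. The largest of the three lower bounds is at least a third of their sum. ∎

**Proof of Theorem 4.3(b).** If $\ln b<8$, then $\Lambda=O(1)$ and Theorem 4.2 suffices. Otherwise fix orthonormal vectors $e_1,e_2$, and take $n$ from Lemma A.4(b) with $e=e_1$. Let
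$$H=\frac1{\eta n}\big(e_1e_1^\top+e_2e_2^\top\big).$$
This $H$ is regular. Since $n\le b$, it has $S_1+S_2\lesssim\ln^2n/(\eta n)$. Lemma A.3 with the group $(2,\{1\},n)$ gives the claim.

The last statement of Theorem 4.3 follows from part (a), part (b) with $R=0$, and Theorem 4.2. ∎

### A.5 Proof of Theorem 5.1

Here $S_1+S_2\asymp1/\eta$, so the first two claims follow from Theorems 4.2 and 4.3. For the rest, we show that both objectives force neighboring columns of $C$ to be nearly equal. Write $\partial_s=\mathbf 1_{\{s\}}-\mathbf 1_{\{s+1\}}$.

**Lemma A.5.** *If $Y\succ0$ is $b$-banded, then $\mathbf 1^\top Y\mathbf 1\le b\operatorname{Tr}Y$. If also $\mathbf 1^\top Y\mathbf 1\ge(1-\varepsilon)b\operatorname{Tr}Y$, then*
$$\sum_s\partial_s^\top Y\partial_s\le(8\varepsilon+4/b)\operatorname{Tr}Y .$$

*Proof.* By the banded Cholesky factorization, $Y=\sum_cc\,c^\top$, where each $c$, extended by zero to $\mathbb Z$, is supported on an interval $B$ of length $b$. Write $c=\bar c\,\mathbf 1_B+c'$, where $\bar c$ is the mean of $c$ on $B$. Then $(\mathbf 1^\top c)^2=b(\|c\|^2-\|c'\|^2)$. This proves the first claim and gives $\sum_c\|c'\|^2\le\varepsilon\operatorname{Tr}Y$. For the second claim, sum the inequality
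$$\sum_s(c_s-c_{s+1})^2\le4\bar c^2+8\|c'\|^2\le\tfrac4b\|c\|^2+8\|c'\|^2$$
over $c$. ∎

**Reduction.** Let $X$ be feasible. Suppose that the hypothesis of Lemma A.5 holds for a leading principal block $Y$ of $\operatorname{diag}(v)X\operatorname{diag}(v)$, of size at least $T/2$, where $v\in[1/3,1]^T$. For $s+1<T/2$, Cauchy–Schwarz with test vector $\operatorname{diag}(v)\partial_s$ gives
$$(X^{-1})_{ss}\ge\frac1{9\,\partial_s^\top Y\partial_s}.$$
We have $Z_{s+1}(e_1,1)=\langle e_1,\tilde z_s\rangle$, and there are at least $T/4$ such $s$. Convexity of $x^{-1/2}$ and Lemma A.5 give $\nu(e_1,1)^2\gtrsim1/(\varepsilon+1/b)$. Lemma A.3 with the group $(2,\{1\},1)$ then yields
$$\operatorname{Risk}\gtrsim\min\{b,1/\varepsilon\}\,\eta\sigma^2. \tag{9}$$

**Part (a).** Let $\varepsilon_0=(h+1)/\sqrt k$. If $\varepsilon_0>1/2$, Theorem 4.2 suffices. Otherwise, consider the feasible matrix with $k$ diagonal blocks equal to $(1-\varepsilon_0)\mathbf 1\mathbf 1^\top+\varepsilon_0X(\kappa)$. Here $X(\kappa)$ has size $b$ and all its weights are $1/(h+1)$. By (5), its DP-BandMF objective is at most
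$$\sum_{t=1}^T\Big(\frac t{b(1-\varepsilon_0)}+\frac{(h+1)^2}{\varepsilon_0}\Big)\le\frac{1+4\varepsilon_0}b\sum_{t=1}^Tt .$$
The minimizer $X$ does at least as well. Cauchy–Schwarz therefore gives
$$\sum_t\mathbf 1_{[0,t)}^\top X\mathbf 1_{[0,t)}\ge(1-4\varepsilon_0)\,b\sum_tt .$$
By Lemma A.5, the $t$-th term on the left is at most $bt$. So for some $t\ge T/2$, it is at least $(1-8\varepsilon_0)bt$. Apply (9) with $v=\mathbf 1$ and $\varepsilon=8\varepsilon_0$.

**Part (b).** If $k<4$, Theorem 4.2 suffices, so assume $k\ge4$. Put $\lambda=1-1/T$ and $v_s=\lambda^{T-1-s}\in[1/3,1]$. Then
$$J_H(X)=\mu_1(X^{-1})_{T-1,T-1}+\mu_2\,v^\top X^{-1}v .$$

Construct a feasible block diagonal matrix $X'$ as follows. The index $T-1$ forms its own block. The other indices are cut, starting from the end, into blocks of length $b$, with the earliest block possibly shorter. Within each block, $X'_{st}=\lambda^{|s-t|}$. On each block, $v$ is a multiple of the block's last column. Hence
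$$v^\top X'^{-1}v\le1+\sum_{j<k}\lambda^{2jb}\le1+\lambda^{-2b}\|v\|^2/b .$$

Every feasible $X$ has $(X^{-1})_{T-1,T-1}\ge1$, with equality for $X'$. So the hypothesis $J_H(X)\le\inf J_H+\mu_2$ implies
$$v^\top X^{-1}v\le2+\lambda^{-2b}\|v\|^2/b\le(1+22/k)\,\|v\|^2/b .$$
Here we used $\lambda^{-2b}\le1+4/k$ and $\|v\|^2\ge T/9$. Cauchy–Schwarz now gives $v^\top Xv\ge(1-22/k)\,b\|v\|^2$. Apply (9) with $Y=\operatorname{diag}(v)X\operatorname{diag}(v)$ and $\varepsilon=22/k$. ∎

### A.6 Proof of Theorem 5.2

We use the factorization norm $\gamma_2$. Its square is the infimum of $\sup_aa^\top K^{-1}a$, where $a$ ranges over the rows of the matrix and $K\succ0$ has unit diagonal. Equivalently, $\gamma_2$ is the least product of the largest row norm and the largest column norm over all factorizations. It does not increase on passing to a submatrix, and repeating rows or columns does not change it. For the $N\times N$ triangular all-ones matrix, it equals $\frac1\pi\ln N+O(1)$ (Mathias, 1993; Fichtenberger et al., 2023).

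**Reduction to one block.** Reverse time. For $\lambda\in[0,1)$, put $v=(\lambda^j)_{0\le j<T}$ and $W(\lambda)=\sum_{j<k}\lambda^{2jb}$. Using the restriction of $v$ to multiples of $b$ as a test vector shows that $v^\top X^{-1}v\ge W(\lambda)$ for every feasible $X$. The matrix with $k$ diagonal blocks $(\lambda^{|s-t|})$ attains equality.

Let $V$ have rows $(\exp(-\theta j))_{0\le j<b}$ for $\theta\in(0,\infty]$, where the entry at $j=0$ is 1. Let $V'$ keep the rows with $\theta\ge b^{-1/2}$.

Take $k$ diagonal copies of a near-optimal $K$ for $V$. This gives $v^\top X^{-1}v\le W(\lambda)\gamma_2(V)^2$ for all $\lambda$, up to an arbitrarily small relative error. Summing over eigenvalues shows that the value in the theorem is at most $\gamma_2(V)^2$.

Conversely, $v^\top X^{-1}v$ is at least the same expression for the leading $b\times b$ block of $X$. On the rows of $V'$, we have $W(\lambda)\le1/(1-\exp(-2\sqrt b))$. Taking $H$ of rank one shows that the value is at least $(1-\exp(-2\sqrt b))\,\gamma_2(V')^2$.

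**Evaluating the norms.** For $j\ge1$, write $j=2^lx$ with $x\in[1,2)$, and put $y=2^l\theta$. Let $A_{\theta,j}=\mathbf 1[y\le1]$ and $A_{\theta,0}=1$. Up to repeated rows and columns, $A$ is a triangular all-ones matrix of order $\Theta(\log b)$. So is its restriction to the rows of $V'$. Both therefore have norm $\frac1\pi\ln\ln b+O(1)$.

The matrix $V-A$ vanishes for $j=0$ and for $\theta=\infty$. Its other entries are
$$(V-A)_{\theta,j}=\sum_{r\ge0}\Big(\exp\big(-\tfrac32y\big)\frac{y^r}{r!}-\mathbf 1[r=0,\ y\le1]\Big)\Big(\frac32-x\Big)^r .$$
This is a factorization through coordinates $(l,r)$. Each column factor is supported on one value of $l$ and has squared norm at most $4/3$. The part of a row factor at level $l$ has $\ell_1$ norm at most $5y/2$ if $y\le1$, and at most $\exp(-y/2)$ if $y>1$. As $y=2^l\theta$ runs through a geometric progression, the squares of these bounds have a bounded sum.

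Hence $\gamma_2(V-A)=O(1)$. By the triangle inequality, $\gamma_2(V)$ and $\gamma_2(V')$ both equal $\frac1\pi\ln\ln b+O(1)$. ∎
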